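# One algorithm for all forgiving, efficiently learnable classes of opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Powers and Shoham ask a learner in a repeated game to achieve three things in polynomially many rounds: (a) the best-response value against a target class of opponents, (b) a high payoff in self-play, and (c) the security value against anyone. These criteria have been met for a few classes, each by its own construction. Call a class *forgiving* if, after any history, each member continues as a member with the same best-response value. We prove that for every forgiving class, with any number of players, all three criteria can be met whenever (a) can. Moreover, a single algorithm meets them for every forgiving class for which some polynomial-time algorithm meets (a). Only the polynomial bound on the number of rounds depends on the class.

We also determine the worst-case price, up to logarithms. A learner that needs $\epsilon^{-d}$ rounds from every history ($d\ge2$) yields an algorithm that needs $\epsilon^{-(d+1)}$ rounds, and this cannot be improved. The extra factor disappears if the learner's rate is known and the self-play target exceeds every security value. The cost of recovering from a history may grow as any power below one of its length, but not linearly. Finally, we extend the algorithm to unknown irreducible stochastic games with privately observed payoffs, with the egalitarian solution as the self-play target.

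## 1 Introduction

A learning agent rarely knows whom it will meet. Its opponents may be simple enough to exploit, they may be hostile, or they may run the same software as it does. Powers and Shoham [16] asked for a payoff guarantee in each case, and made the class of exploitable opponents a parameter. They treated stationary opponents in known two-player games, and left open other classes, more players, and unknown stochastic games. We give one construction for all three questions.

**Definition 1** *A stage game has $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions and a payoff function $u_i:A_1\times\dots\times A_n\to[0,1]$. The number of outcomes is $k=\prod_i|A_i|$.*

Other payoff ranges are handled by rescaling. Figure 1 gives two games that we use later.

| | 3 | 4 | 6 |
|---|---|---|---|
| **3** | 18, 18 | 15, 20 | 9, 18 |
| **4** | 20, 15 | 16, 16 | 8, 12 |
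| **6** | 18, 9 | 12, 8 | 0, 0 |

(a) Duopoly, before rescaling

| | Keep | Give |
|---|---|---|
| **Agree** | 0, 1 | 0, 0 |
| **Probe** | 0, ½ | 1, 0 |

(b) The probing game

Figure 1: Two stage games, with entries (row payoff, column payoff).

The game is repeated forever. Actions are public, and each player knows its own index. Until Section 6 the game is known. The *agent* is player $i$, and an *opponent* $\sigma$ is any joint behavior strategy of the others. Its best-response value $V_{BR}(\sigma)$ is the supremum, over the agent's strategies, of the expected lower limit of the average payoff. The security value is

$$v_i=\max_{x\in\Delta(A_i)}\min_{a_{-i}}u_i(x,a_{-i})=\min_{\mu\in\Delta(A_{-i})}\max_{a_i}u_i(a_i,\mu),$$

and $\mu_i$ denotes a minimizer on the right. A payoff vector is *feasible* if it is the mean of some distribution over outcomes. A player's *shortfall from $\theta$* over $t$ rounds is $t\theta$ minus its total payoff in those rounds. We write $\log$ for the base-two logarithm.

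The obstacle to a general theorem is imitation. A large target class may contain opponents that reproduce any given finite stretch of the agent's own algorithm. No handshake can then separate copies from opponents that ought to be exploited.

Our algorithm does not try to identify its opponent. It asks for evidence that it has nothing better to do than cooperate. From time to time it tries to exploit the other players, and its copies respond by holding it to its security value. A target opponent with a high best-response value cannot imitate this response, because the agent's learner is guaranteed to extract that value.

Section 2 reviews earlier work. Section 3 states criteria that no longer mention a target class, and Section 4 gives an algorithm that meets them. Section 5 proves matching impossibility results, and Section 6 treats stochastic games.

## 2 Previous criteria and algorithms

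Bowling and Veloso [1] and Conitzer and Sandholm [5] required convergence of play. Powers and Shoham [16] replaced this with three requirements on rewards. In each, there must be a $T_0$, polynomial in $1/\epsilon$, $1/\delta$ and $k$, such that for every $t>T_0$ the average payoff is at least the following amount with probability $1-\delta$.

**PS-Property 1** *$V_{BR}(\sigma)-\epsilon$, against each $\sigma$ in the target class.*

**PS-Property 2** *$V_{selfPlay}-\epsilon$ in self-play, where $V_{selfPlay}$ is the player's lowest payoff among the Nash equilibria that no other equilibrium Pareto dominates.*

**PS-Property 3** *$v_i-\epsilon$, against every opponent.*

Versions of these properties have been obtained for stationary opponents and for several kinds of bounded-memory opponents [4, 8, 17, 18]. Those constructions use the structure of the class. For instance, the copies in [4] recognize each other by a signal that a bounded-memory player cannot match. The survey [9] lists as open the problem of combining efficient self-play with adaptation to other agents when rewards are private.

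We do not rely on the theorem of [16], whose self-play argument has a gap. It asserts that when one player commits to its best mixed strategy and the other best responds, both earn at least $V_{selfPlay}$. In Figure 1(a), iterated dominance leaves a unique equilibrium, worth 16 to each player. The best commitment mixes actions 4 and 6 equally, and gives the leader 19 and the follower only 12.

A second line of work combines experts in reactive environments, without a self-play guarantee. De Farias and Megiddo [7] treat opponents against which an expert can be evaluated from any history. Poland and Hutter [15] allow countably many experts, and evaluation times that grow more slowly than the fourth root of the history's length (see [14]). Loftin and Oliehoek [14] show that learning is impossible if these times are unrestricted.

Several of our ingredients are borrowed: enumeration of programs [13], choice among experts by descending aspirations [6], occasional payoff tests [10], communication through actions [11], and following a joint plan until it fails, as is done for no-regret learners in [3]. To our knowledge, the audit by mutual punishment, the self-play guarantee for arbitrary forgiving classes, and the matching lower bounds are new.

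## 3 A set of criteria without a target class

Some assumption on the class is necessary. Consider the coordination game in which $(A,A)$ pays both players 1, $(B,B)$ pays both $1/2$, and other outcomes pay 0. Let the only target opponent play $B$ until it sees $A$, and then hold the agent to its security value $1/3$ forever. PS-Property 1 forbids either copy to try $A$ first, so PS-Property 2 fails.

A *class* assigns a set of opponents to each game and player. It is *forgiving* if, for every member $\sigma$ and every history that can arise against $\sigma$, the continuation of $\sigma$ is a member with the same best-response value. Examples are stationary strategies, strategies conditioned on the agent's last $q$ actions, and strongly connected deterministic automata with at most $q$ states. The last two are taken with arbitrary initial conditions.

We work with a more general notion. A *learner* is a randomized procedure that can be started at any time and sees only the play since it was started. Throughout, $C\ge1$, $\frac12\le\alpha<1$ and $0\le\gamma\le1$.

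**Definition 2** *A learner $(C,\alpha,\gamma)$-secures $V\in[0,1]$ against $\sigma$ if the following holds whenever it is started after a history, of any length $s$, that can arise against $\sigma$. With probability at least $1/2$, for all $t\ge1$, its shortfall from $V$ over the next $t$ rounds is at most*

$$C\,\big(t^\alpha+(s+1)^\gamma\big)\log(s+t+1).$$

A run that obeys this bound for as long as it lasts is *good*. The exponent $\alpha$ measures the speed of learning, and $\gamma$ measures the cost of recovering from the past.

We will often use the Hoeffding–Azuma inequality in the following form. If the $r$th increment of a martingale starting at zero lies, given the past, in an interval of length $c_r$, then the martingale reaches $y>0$ within $N$ steps with probability at most $\exp(-2y^2/\sum_{r\le N}c_r^2)$.

**Lemma 1** *Let $d\ge1$ be an integer and $K\ge1$. Suppose that for each $r\ge1$ the learner $M_r$, started after any history that can arise against $\sigma$, has expected average payoff at least $V-K/r$ over $r^d$ rounds. Then running $M_1,M_2,\dots$ in turn, each for that many rounds, $(C,\alpha,0)$-secures $V$, with $C=O_d(K)$ and $\alpha=1-1/(2d+2)$.*

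*Proof.* The total payoff of the first $R$ blocks falls below the sum of their conditional expectations by $R^{d+1/2}\sqrt{\ln 2R}$ with probability at most $1/(4R^2)$. These probabilities sum to less than $1/2$. If none of these events occurs, and exactly $R\ge1$ blocks are complete at time $t$, the shortfall is at most

$$KR^d+R^{d+1/2}\sqrt{\ln 2R}+(R+1)^d.$$

Since $t\ge R^{d+1}/(d+1)$, this is $O_d(Kt^\alpha\log(t+1))$. ∎

Now fix any list of learners $L_1,L_2,\dots$, and any feasible vector $w$ with $w_i\ge v_i$ for all $i$. We ask for the following average payoffs, with probability $1-\delta$, at all times after a polynomial $T_0$. The algorithm is not told $\epsilon$ or $\delta$.

**U-Property 1** *$V-\epsilon$, whenever some $L_j$ secures $V$ against the actual opponent. Here $T_0$ may also be polynomial in $C$ and $j$, with degree depending on $\alpha$ and $\gamma$.*

**U-Property 2** *$w_i-\epsilon$ in self-play, even if the players hold different lists.*

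**U-Property 3** *$v_i-\epsilon$, against every opponent.*

The first property will hold for all $\gamma$ below a threshold $\beta<1$ of our choosing.

## 4 An algorithm

The algorithm has a parameter $\beta\in(0,1)$. Epoch $m=1,2,\dots$ lasts $T=2^m$ rounds. Put $\tau=T^\beta$, call $j$ *active* if $j^2\le\tau$, and let $\tau_j=\lceil\tau/j^2\rceil$. The sum of $\tau_j$ over active $j$ is at most $4\tau$. There are three components.

*Announcements.* A player announces an action profile in binary, using two of its actions for $\lceil\log k\rceil$ rounds. Invalid strings are decoded in some fixed way.

*The plan.* Fix a distribution $\pi$ over outcomes with mean payoff $w$. At step $t$, the plan selects the first outcome $a$ that it has used fewer than $t\pi(a)$ times. No count then exceeds $t\pi(a)+1$. So the counts are within $2k$ of $t\pi$ in $\ell_1$ distance, and each player's shortfall from its coordinate of $w$ is at most $k$.

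*Rungs.* A rung is a triple $(j,\lambda,\theta)$. Here $j$ is active, $\lambda\in\{1,\frac12,\dots,2^{-m}\}$ satisfies $\lambda\tau_j\ge1$, and $\theta$ is a multiple of $\lambda$ in $(v_i,1]$. Every rung is listed $m$ times.

In each epoch, player $i$ runs the code below and cuts it off after $T$ rounds. Each shortfall is counted from the start of the line that tests it.

```
AUDIT
for each player p, each active j, and m repetitions
  Player p+1 (mod n) draws τ_j independent profiles from μ_p
    and announces them
  Trial, for τ_j rounds: p runs a fresh copy of its L_j
    while the others play the announced profiles
COOPERATION
if each of my own trials averaged at most w_i + sqrt(m/τ_j)
  Follow the plan until my shortfall from w_i exceeds k
LADDER
for each listed rung (j, λ, θ), in order of decreasing θ
  Run a fresh L_j until my shortfall from θ exceeds λ·τ_j
Play the maximin strategy for the rest of the epoch
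```

The timetable of the audit does not depend on the lists. A learner on trial is started after the announcement and does not see it. This lets the other copies punish it in a correlated way without a private channel. The ladder searches downward for the highest payoff that some learner can sustain.

**Theorem 1** *In each case below, with probability at least $1-\delta$, the agent's shortfall over the first $t$ rounds is at most $8n/\delta+O(B\log^3 2t)$ for all $t$. The implied constant is absolute.*

*(a) If $L_j$ $(C,\alpha,\gamma)$-secures $V$ against the opponent and $\gamma<\beta$, the shortfall is from $V$, and*

$$B=kt^\beta+Cj^2t^{1-\kappa},\qquad \kappa=\min\{\beta(1-\alpha),\ \beta-\gamma\}.$$

*(b) If all players use the algorithm, with any lists, the shortfall is from $w_i$, and $B=kt^\beta$.*

*(c) Against any opponent, the shortfall is from $v_i$, and $B=kt^\beta+\sqrt t$.*

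*Proof.* We first bound the shortfall accumulated from the start of epoch $m$ to any point within it. The following costs apply against every opponent.

- The audit lasts at most $4nm\tau(1+\lceil\log k\rceil)=O(km\tau)$ rounds, because $n\le\log k$.
- During cooperation, the shortfall from $w_i$ is at most $k+1$.
- On a rung, the shortfall from $\theta$ is at most $\lambda\tau_j+1\le2\lambda\tau_j$. For each $j$ there are at most $m+1$ values of $\lambda$, each with at most $m/\lambda$ listed rungs. These shortfalls therefore total at most $16m^2\tau$.
- During maximin play, the shortfall from $v_i$ never exceeds $\sqrt{mT}$, except with probability $e^{-2m}$.

*Case (c).* We have $w_i\ge v_i$, and every rung has $\theta>v_i$. So the shortfall from $v_i$ is $O(km^2\tau+\sqrt{mT})$.

*Case (b).* Consider a trial of player $p$. Given the earlier rounds of the trial and the learner's current action, the others' profile has distribution $\mu_p$. Each payoff of $p$ thus has conditional mean at most $v_p\le w_p$, and the trial exceeds its threshold with probability at most $e^{-2m}$.

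There are at most $nm2^{m/2}$ trials, and $m2^{m/2}e^{-2m}\le2^{-m}$. So, except with probability $n2^{-m}$, all players begin the plan together when the audit ends. None of them then leaves it, and the shortfall from $w_i$ is $O(km\tau)$.

*Case (a).* Suppose first that $j$ is active, and put

$$\rho=2mC\,(\tau_j^\alpha+2T^\gamma)/\tau_j .$$

Then $\rho\ge\sqrt{m/\tau_j}$, $\rho\tau_j\ge1$, and $\rho\le6mCj^2T^{-\kappa}$. Any run within the epoch has $s+t+1\le2T$. Also $t^\alpha\le\tau_j^\alpha+t\tau_j^{\alpha-1}$ for all $t$. Hence after $t$ rounds, a good run of $L_j$ satisfies

$$\text{shortfall from }V\ \le\ \rho\,(\tau_j+t). \tag{1}$$

We claim that, except with probability $2\cdot2^{-m}$, every level ($w_i$, $\theta$ or $v_i$) that the agent pursues after the audit is at least $V-4\rho$. This is trivial if $\rho\ge1/4$, so assume $\rho<1/4$.

Each of the agent's $m$ trials of $L_j$ is good with conditional probability at least $1/2$. Except with probability $2^{-m}$, one of them is good, and by (1) it averages at least $V-2\rho$. If the agent goes on to cooperate, that trial averaged at most $w_i+\rho$. Therefore $w_i\ge V-3\rho$.

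Next, let $\lambda$ be the power of two in $[\rho,2\rho)$. It satisfies $\lambda\ge1/\tau_j\ge2^{-m}$. Let $\theta^*$ be the largest multiple of $\lambda$ that is at most $V-\lambda$, so that $\theta^*>V-4\rho$. If $\theta^*\le v_i$, the claim follows at once. Otherwise $(j,\lambda,\theta^*)$ is a rung. By (1), a good run on this rung has shortfall from $\theta^*$ at most

$$\rho(\tau_j+t)-\lambda t\le\lambda\tau_j,$$

so it is never abandoned. The agent gets past all $m$ copies of the rung with probability at most $2^{-m}$. This proves the claim.

The shortfall from $V$ is therefore at most the four costs above plus $4\rho T$. This is $O(m^2(k\tau+Cj^2T^{1-\kappa}))$. If $j$ is not active, the same bound is trivial, since then $j^2T^{-\kappa}\ge1$.

*Summing over epochs.* In each case, the bound for epoch $m$ fails with probability at most $2n2^{-m}$. With probability $1-\delta$ it holds for all epochs with $2^m\ge4n/\delta$. The earlier epochs contain fewer than $8n/\delta$ rounds. By time $t$ at most $\log2t$ epochs have begun, and each has $T\le2t$. ∎

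Call an algorithm *efficient* if each move takes time polynomial in the size of the game, the round number, $1/\epsilon$ and $1/\delta$.

**Corollary 1** *(i) A forgiving class admits an algorithm with all three PS-Properties if and only if it admits one with PS-Property 1. The latter may be given $\epsilon$ and $\delta$ as inputs.*

*(ii) There is one algorithm that has all three PS-Properties for every forgiving class for which some efficient algorithm has PS-Property 1. The polynomial $T_0$ depends on the class.*

*In both parts, the self-play payoffs approach a Pareto efficient feasible vector.*

*Proof.* Take a Nash equilibrium with the largest sum of payoffs, and let $w$ be a Pareto efficient feasible vector that weakly dominates it. Then $w_i\ge V_{selfPlay}\ge v_i$ for each player. Use this $w$ and $\beta=1/2$.

Suppose an algorithm has PS-Property 1. Choose an integer $c\ge1$ with $T_0\le(k/\epsilon\delta)^c$. Let $M_r$ run that algorithm with $\epsilon=\delta=1/r$ for $r^{3c}$ rounds. Since the class is forgiving, after any history $M_r$ faces a member of the class with the original value $V_{BR}$. For $r>k$ we have $r^{3c}>T_0$, so its expected average is at least $V_{BR}-2/r$. For $r\le k$ the bound $V_{BR}-k/r$ is trivial.

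Lemma 1, with $K=k$, now gives one learner that secures $V_{BR}$ against every member, with $C=O_c(k)$ and $\gamma=0$. Taking it as $L_1$ proves (i).

This learner is efficient if the original algorithm is. For (ii), let the list enumerate all randomized programs with polynomial clocks, each receiving the game and the player's index. The learner then appears at a position $j$ that does not depend on the game. ∎

In (ii), $j$ can be exponential in the length of the learner's program, and we bound rounds rather than computation. If $w$ is given and the list uses finitely many efficient learners, the algorithm is itself efficient.

As an example, take strongly connected deterministic automata with at most $q$ states. Here $V_{BR}$ is the best mean payoff of a simple cycle. From any state it is earned, with shortfall at most $2q$, by playing one word of length below $q$ and then repeating another of length at most $q$. There are at most $k^{2q}$ such pairs of words. Let $M_r$ try $rk^{2q}$ random pairs at each level $\theta=1,1-1/r,\dots,0$, abandoning a pair when its shortfall from $\theta$ exceeds $2q$. It passes the first level at or below $V_{BR}$ with probability at most $e^{-r}$. So Lemma 1 applies with $d=3$ and $K=O(qk^{2q})$, and the three properties hold for each fixed $q$.

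With $\gamma=0$ and $\beta=1/(2-\alpha)$, all three shortfalls in Theorem 1 are $\tilde O(t^{1/(2-\alpha)})$. Writing $d=1/(1-\alpha)$, a learning time of order $\epsilon^{-d}$ becomes $\epsilon^{-(d+1)}$, up to logarithms. This loss can be avoided when the rate is known and cooperation benefits everyone.

**Theorem 2** *Suppose $w_p\ge v_p+\Delta$ for all players $p$, where $\Delta>0$. Give each player one learner, and fix common values $C$ and $\alpha$. Put $\Lambda=k\,(C\log(2t)/\Delta)^{1/(1-\alpha)}\log^32t$. There is an algorithm for which each of the following holds with probability $1-\delta$, for all $t$, up to an additive $8n/\delta$.*

*(a) The shortfall from any $V$ that the agent's learner $(C,\alpha,0)$-secures is $O_\alpha(\Lambda t^\alpha)$.*

*(b) In self-play, the shortfall from $w_i$ is $O_\alpha(\Lambda)$.*

*(c) Against any opponent, the shortfall from $v_i$ is $O_\alpha(\Lambda t^\alpha)$.*

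*Proof.* In epoch $m$, a good run has shortfall at most $C_mt^\alpha$, where $C_m=4mC$. Give each player $m$ trials of length $\ell=\lceil(2C_m/\Delta)^{1/(1-\alpha)}\rceil$, with threshold $v_i+\Delta/2$.

Since $\ell\ge64m^2/\Delta^2$, a trial in self-play exceeds the threshold with probability less than $e^{-2m}$. The audit lasts $O(km\ell)$ rounds, which gives (b). In case (a), a good trial averages at least $V-\Delta/2$. So after a good trial, the agent cooperates only if $V\le v_i+\Delta\le w_i$.

For the ladder, use the multiples $\theta$ of $\lambda=T^{\alpha-1}$ in $(v_i,1]$, each $m$ times, in decreasing order. Abandon a run when its shortfall from $\theta$ after $t$ rounds exceeds $C_mt^\alpha$.

Let $\theta^*$ be the largest multiple of $\lambda$ that is at most $V$, taking $V=v_i$ in case (c). Either $\theta^*\le v_i$, or a good run at level $\theta^*$ is never abandoned. So no level below $\theta^*$ is used, except with probability $2^{-m}$.

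A run at level $\theta^*+l\lambda$ has shortfall from $\theta^*$ at most $1+C_mt^\alpha-l\lambda t$. For $l=0$ this is at most $1+C_mT^\alpha$. For $l\ge1$, the difference $C_mt^\alpha-l\lambda t$ is positive only if $t<(C_m/l\lambda)^{1/(1-\alpha)}$. It is therefore at most

$$C_m^{1/(1-\alpha)}(l\lambda)^{-\alpha/(1-\alpha)}\le C_m^{1/(1-\alpha)}\,T^\alpha/l .$$

Summing over $l\le1/\lambda\le T^\alpha$ and over the $m$ repetitions gives $O(m^2C_m^{1/(1-\alpha)}T^\alpha)$. Measuring from $V$ instead of $\theta^*$ adds at most $\lambda T=T^\alpha$. The remaining costs, and the sum over epochs, are handled as in Theorem 1. ∎

## 5 Impossibility results

We now show that, in the worst case over games and classes, neither the trade-off in Theorem 1 nor the restriction $\gamma<1$ can be improved.

In the probing game of Figure 1(b), Keep is strictly dominant, and the only undominated equilibrium payoff is $w=(0,1)$. Let $B_t$ count the outcomes other than (Agree, Keep) in the first $t$ rounds. The column player's shortfall from 1 is at least $B_t/2$, and the row player's total payoff is at most $B_t$.

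For $0\le c\le\frac12$ we define a class $\mathcal D(\alpha,c)$ of column strategies. A member has an integer $N\ge1$ and a function $f(t)=o(t)$. Put $M=\lceil N^{1-\alpha}\rceil$. The member keeps a counter $z$, which starts at any nonnegative integer, increases by one after Probe, and returns to zero after Agree. Round $t+1$ is *ripe* if $z\ge N+ct$.

- In a ripe round, the member plays Give exactly when $M$ divides $z$.
- In other rounds it may do anything, provided that it always plays Give in at most $f(t)$ of the unripe rounds up to time $t$.

Gives in ripe rounds are at least $M$ rounds apart, so no row strategy averages more than $1/M$ in the limit. If the row player always probes after a history of length $s$, then all but its first $2N+2cs+1$ rounds are ripe. Its shortfall from $1/M$ is thus at most

$$\frac{\min(t,\ 2N+2cs+1)}{M}+1\ \le\ 2t^\alpha+2cs+2 .$$

So $V_{BR}=1/M$ after every history, and always probing has PS-Property 1. It $(2,\alpha,1)$-secures $V_{BR}$. When $c=0$, it $(2,\alpha,0)$-secures $V_{BR}$, and the class is forgiving.

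**Theorem 3** *Consider any algorithm for the probing game.*

*(a) Suppose that in self-play, with probability at least $1/2$, the column player's shortfall from 1 at time $t$ is at most $Q$. Then against some member of $\mathcal D(\alpha,0)$, with probability at least $1/2$, the row player's shortfall from $V_{BR}$ at time $t$ is at least*

$$\frac{t}{2(2Q+1)^{1-\alpha}}-2Q .$$

*(b) If $c>0$ and the algorithm is not told $\epsilon$ and $\delta$, it cannot have both PS-Property 1 for $\mathcal D(\alpha,c)$ and PS-Property 2.*

*Proof.* Given $N$ and a nondecreasing $f=o(t)$, define an imitator whose counter starts at zero. It follows the algorithm's column strategy until a round is ripe, or until doing so would violate the cap $f$. After that it obeys the rule in ripe rounds and plays Keep otherwise. It belongs to $\mathcal D(\alpha,c)$.

Couple play against the imitator with self-play. After $r$ rounds, both the counter and the number of Gives are at most $B_r$. The two plays therefore coincide for as long as $B_r\le f(r)$ and $B_r<N+cr$ in self-play.

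(a) Take $N=\lfloor2Q\rfloor+1$ and $f\equiv N$. With probability at least $1/2$ we have $B_t\le2Q$. The plays then coincide through time $t$, and the row player earns at most $2Q$. The bound follows from $M\le2(2Q+1)^{1-\alpha}$.

(b) Apply PS-Property 2 at time $2^m$ with $\epsilon=\delta=m^{-2}$. For all large $m$,

$$\Pr\big[B_{2^m}>2^{m+1}/m^2\big]\le m^{-2}.$$

These probabilities are summable, and $B_t$ is nondecreasing. So there is a nondecreasing $f=o(t)$ such that, with probability at least $1/2$, $B_t\le f(t)$ for all $t$. Choose $N>\sup_t(f(t)-ct)$. On this event the imitation never ends, and the row player's average tends to $0$, whereas $V_{BR}=1/M>0$. ∎

By part (a), a self-play shortfall of $\tilde O(t^\beta)$ with $\beta<1/(2-\alpha)$ forces a shortfall of $\tilde\Omega(t^{1-\beta(1-\alpha)})$ against the class. This is the bound of Theorem 1. The larger of the two shortfalls is always $\Omega(t^{1/(2-\alpha)})$, so order $\epsilon^{-(d+1)}$ rounds are necessary. Part (a) holds even for algorithms that know the class and the horizon.

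## 6 Unknown stochastic games

A stochastic game has $S$ states. If outcome $a$ is chosen in state $x$, player $i$ receives $u_i(x,a)\in[0,1]$, and the next state is drawn from $P(\cdot\mid x,a)$. The players know the sets of states and actions, and observe both. They do not know $u$ or $P$, and each observes only its own payoffs. Histories now include states.

We assume that the game is *irreducible*: for some unknown $D\ge1$, however the players act, the expected time to get from any state to any other is at most $D$.

For a player $i$ and a function $h$ on states, put

$$F_h(x,a)=u_i(x,a)+\sum_{x'}P(x'\mid x,a)h(x')-h(x).$$

We use two classical facts about irreducible games [12].

1. For every stationary joint policy $\pi$, there are a number $g_i(\pi)$ and an $h$ such that $F_h(x,\cdot)$ has mean $g_i(\pi)$ under $\pi(x)$ at every $x$.
2. There are a number $v_i$ and an $h$ such that, at every $x$, the matrix game $F_h(x,\cdot)$ between $i$ and the others acting jointly has value $v_i$.

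In both cases $\max h-\min h\le D$. Indeed, under $\pi$ or under an optimal pair of strategies, $h(x)-h(x')$ is the expected sum of $u_i-g_i(\pi)$, or of $u_i-v_i$, from $x$ until $x'$ is reached. On every play,

$$\sum_{r\le t}u_i(x_r,a_r)=\sum_{r\le t}F_h(x_r,a_r)+h(x_1)-h(x_{t+1})+Y_t, \tag{2}$$

where $Y_t$ is a martingale whose increments lie in intervals of length $\max h-\min h$. Thus $g_i(\pi)$ is the long-run payoff of $\pi$, and $v_i$ is the long-run security value.

Our self-play target is the egalitarian one, used for repeated games in [19]:

$$w_i=v_i+\max_\pi\min_p\big(g_p(\pi)-v_p\big).$$

If everyone plays a maximin strategy, each player $p$ gets at least $v_p$, so $w_i\ge v_i$. No stationary joint policy gives every player more than $w$.

**Theorem 4** *For any list of learners there is an algorithm for unknown irreducible stochastic games that has U-Property 1 for $\gamma=0$, U-Property 2 for the egalitarian $w$, and U-Property 3. The time $T_0$ is also polynomial in $S$ and $D$.*

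*Proof.* Take $\beta=1/2$ and $\eta=\tau^{-1/8}$, and call $j$ active if $j^4\le\tau$. Change each epoch as follows.

- Begin with $\lceil\tau\rceil$ rounds of uniformly random play. Estimate each $P(\cdot\mid x,a)$ from the first $\lceil\sqrt\tau\rceil$ occurrences of $(x,a)$. Each player then announces its payoffs to within $2^{-m}$. This defines a game $\hat G$.
- If some pair occurred too rarely, or $\hat G$ is not irreducible, go directly to the ladder. Otherwise compute in $\hat G$, by a fixed rule, the target $\hat w$, a maximizing policy $\hat\pi$, and the punishments $\hat\mu_p(x)$ given by fact 2.
- Before each trial, announce an independent draw from $\hat\mu_p(x)$ for every round and state. Use the threshold $\hat w_i+\eta$.
- Cooperate by following, in each state $x$, a separate plan for $\hat\pi(x)$. Stop when the shortfall from $\hat w_i$ exceeds $\eta T$.
- Use rungs with $\theta\in(0,1]$, and play arbitrarily after the last one.

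*U-Property 1.* The proof of Theorem 1(a) used only the agent's own payoff tests, so it applies whatever the others announce. Once $j$ is active, except with probability $2\cdot2^{-m}$, every level pursued is at least $V-4\rho-\eta$. Here arbitrary play counts as level 0. The shortfall in the epoch is $O(Skm^2\tau+(\rho+\eta)T)$, and summing as before gives a polynomial $T_0$.

*U-Property 2.* We may assume that $T$ exceeds a suitable polynomial in $S$, $k$ and $D$. Put $\xi=S\sqrt m\,\tau^{-1/4}$, so that $10D\xi\le\eta$.

By Markov's inequality, each window of $\lceil2D\rceil+1$ rounds of uniform play contains a given pair with conditional probability at least $1/(2k)$. Apply Hoeffding–Azuma to the counts and to the estimates. Except with probability $O(S^2k2^{-m})$, every pair occurs often enough, and every estimated distribution has $\ell_1$ error at most $\xi$. Assume this from now on.

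Let $\phi(x)\in[0,D]$ be the largest expected time to reach a fixed state $x'$ from $x$. For $x\ne x'$ and every $a$,

$$\phi(x)\ge1+(P\phi)(x,a)\ge\tfrac12+(\hat P\phi)(x,a).$$

By optional stopping, $\hat G$ is irreducible with constant $2D$. Each function $h$ supplied by facts 1 and 2 for $\hat G$ therefore satisfies $|\hat F_h-F_h|\le3D\xi$. By (2), all values $v_p$ and $g_p(\pi)$ are estimated to within $3D\xi$. Hence $\hat w_i\ge w_i-9D\xi$.

Consider a trial of player $p$ from a fixed initial state. Each $\hat F_h(x_r,a_r)$ has conditional mean at most $\hat v_p$. By (2), except with probability $2e^{-2m}$, the trial averages at most

$$\hat v_p+3D\xi+2D/\tau_j+(4D+1)\sqrt{m/\tau_j}\ \le\ \hat w_p+10D\xi\ \le\ \hat w_p+\eta,$$

where we used $\tau_j\ge\sqrt\tau$. The actual initial state may depend on the announcement, so we take a union bound over the $S$ possibilities. Except with probability $2nS2^{-m}$, all trials pass and all players cooperate.

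During cooperation, the counts in each state are within $2k$ of their targets. By (2), except with probability $ne^{-2m}$, every player's shortfall from its coordinate of $\hat w$ stays at most

$$2kS(2D+1)+3D\xi T+2D+2D\sqrt{mT}\le\eta T.$$

So nobody leaves the plan. The shortfall from $w_i$ in the epoch is $O(Skm\tau+\eta T)$, and we sum over epochs as before.

*U-Property 3.* It suffices to put a learner that secures $v_i$ against every opponent at the head of the list. We use a version of R-max [2].

Let $M_r$ play $r^5$ blocks of $r$ rounds. A pair is *known* if it has occurred $r^4$ times in earlier blocks. At the start of a block, form a model in which known pairs have their observed payoffs and the empirical transitions of their first $r^4$ occurrences. In the model, an unknown pair pays 1 in the current and all remaining rounds of the block. Play a maximin strategy of this $r$-round model.

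Let $\zeta$ be the largest $\ell_1$ error among known pairs. An empirical distribution on $S$ points from $r^4$ samples has expected error at most $\sqrt S/r^2$, so $E\zeta\le kS^{3/2}/r^2$.

With exact transitions at known pairs, the model would have value at least that of the true $r$-round game, which by (2) is at least $rv_i-D$. Using empirical transitions changes the expected total of any pair of strategies by at most $r^2\zeta$. Finally, the exact model agrees with the true game until an unknown pair is played. The block's conditional expected payoff is therefore at least

$$rv_i-D-2r^2\zeta-r\Pr[\text{an unknown pair is played}].$$

At most $Skr^4$ blocks contain an unknown pair. So $M_r$ has expected average at least $v_i-(D+2kS^{3/2}+Sk)/r$, and Lemma 1 applies with $d=6$. ∎

Corollary 1 carries over to these games, with the egalitarian target in place of $V_{selfPlay}$ and with PS-Property 1 required from every initial state. In its proof, replace $k$ by $kSD$. This answers the question of [9] about private rewards for every learnable forgiving class, with efficiency understood in the weak Pareto sense.

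## 7 Conclusions and Future Work

For forgiving classes, meeting the Powers–Shoham criteria is a single-agent problem. Once a best response can be learned, safety and self-play can be added without looking inside the learner or the class. In known repeated games the worst-case cost is one factor of $1/\epsilon$, up to logarithms.

Three limits remain. Our players share a timetable and know their indices. We have not optimized the exponents for stochastic games. Finally, the best-response guarantee does not cover opponents such as fictitious play, whose recovery time can be linear in the length of the history. Theorem 3(b) rules out a general reduction in that regime, so progress there will have to use further properties of the opponents.

## References

[1] Bowling, M. & Veloso, M. (2002). Multiagent learning using a variable learning rate. *Artificial Intelligence*, 136.

[2] Brafman, R. & Tennenholtz, M. (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3.

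[3] Brown, W., Schneider, J., & Vodrahalli, K. (2023). Is learning in games good for the learners? arXiv:2305.19496.

[4] Chakraborty, D. & Stone, P. (2010). Convergence, targeted optimality, and safety in multiagent learning. In *Proceedings of ICML*.

[5] Conitzer, V. & Sandholm, T. (2003). AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. In *Proceedings of ICML*.

[6] Crandall, J. (2014). Towards minimizing disappointment in repeated games. *Journal of Artificial Intelligence Research*, 49.

[7] de Farias, D. & Megiddo, N. (2006). Combining expert advice in reactive environments. *Journal of the ACM*, 53(5).

[8] DiGiovanni, A. & Tewari, A. (2022). Balancing adaptability and non-exploitability in repeated games. In *Proceedings of UAI*.

[9] DiGiovanni, A. & Zell, E. (2021). Survey of self-play in reinforcement learning. arXiv:2107.02850.

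[10] Foster, D. & Young, H. P. (2006). Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1.

[11] Hart, S. & Mansour, Y. (2010). How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69.

[12] Hoffman, A. & Karp, R. (1966). On nonterminating stochastic games. *Management Science*, 12(5).

[13] Levin, L. (1973). Universal sequential search problems. *Problems of Information Transmission*, 9(3).

[14] Loftin, R. & Oliehoek, F. (2022). On the impossibility of learning to cooperate with adaptive partner strategies in repeated games. In *Proceedings of ICML*. arXiv:2206.10614.

[15] Poland, J. & Hutter, M. (2005). Defensive universal learning with experts. In *Proceedings of ALT*. arXiv:cs/0507044.

[16] Powers, R. & Shoham, Y. (2004). New criteria and a new algorithm for learning in multi-agent systems. In *Advances in Neural Information Processing Systems 17*.

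[17] Powers, R. & Shoham, Y. (2005). Learning against opponents with bounded memory. In *Proceedings of IJCAI*.

[18] Powers, R., Shoham, Y., & Vu, T. (2007). A general criterion and an algorithmic framework for learning in multi-agent systems. *Machine Learning*, 67.

[19] Tossou, A., Dimitrakakis, C., Rzepecki, J., & Hofmann, K. (2020). A novel individually rational objective in multi-agent multi-armed bandits: algorithms and regret bounds. In *Proceedings of AAMAS*.
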